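# Exactly When Counterfactual Fairness Is Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether counterfactual fairness asks for more than demographic parity is disputed. Rosenblatt and Witter argue that it does not, using a causal model of their choice. Silva replies that it does once the model is fixed. An analyst usually stands between these positions, knowing a causal diagram and a data distribution but not the structural equations. We settle the question in this setting for every diagram, with arbitrary latent confounding and any mix of discrete and continuous features.

We give three graphical criteria. If they hold, every decision rule with demographic parity is counterfactually fair in some model with exactly the given diagram and exactly the given distribution. The only assumption on the distribution is that it has a density. If any criterion fails, then for some distribution a rule with demographic parity is unfair to nearly everyone in *every* compatible model. We also determine when a finite sample can reveal the difference: precisely when one of the first two criteria fails. Finally, we show that the three criteria decide whether counterfactual fairness must cost more accuracy than demographic parity. When they hold, it is also compatible with preserving the order of individuals within groups.

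## 1 Introduction

Suppose a lender approves the same fraction of applicants from each protected group. Its rule then satisfies demographic parity. Counterfactual fairness (Kusner et al. 2017) makes a promise to each applicant instead: the decision would have been the same had that person belonged to another group. The first property can be read from data, while the second refers to a causal model.

Rosenblatt and Witter (2023) argue that the two are basically equivalent. They show that counterfactual fairness implies parity when the protected attribute is exogenous. Conversely, given a predictor with parity, they build a latent variable that makes it fair. Silva (2024) objects that this variable need have nothing to do with the real causal structure, and gives models in which parity holds and fairness fails. Recent work still describes the matter as disputed (Golob, Pentyala, and De Cock 2026).

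The disagreement turns on how much is known. Domain experts can often supply a diagram, and data supply a distribution, but these rarely determine the structural equations. So we hold the diagram and the distribution fixed. We then ask whether they can refute the fairness of a rule that satisfies parity.

### Preliminaries and Notation

A *diagram* $G$ is a finite directed acyclic graph. Its nodes are a protected attribute $A$, a nonempty set $V$ of features, and latent variables. Latents have no parents, and each observed node has a private latent parent. We write $\Lambda(v)$ for the set of all latent parents of $v$.

The attribute $A$ takes $k\ge2$ values, called groups, each with positive probability. Each feature is marked either *discrete*, with a finite range, or *continuous*, with range $[0,1)$. Other real ranges reduce to this one by a change of variables. A law $P$ of $(A,X)$, where $X=(X_v)_{v\in V}$, *has a density* if it is absolutely continuous with respect to the product of counting and Lebesgue measures.

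A *$G$-model* assigns independent standard Borel random variables $U_\lambda$ to the latents. It assigns to each observed node a measurable function of its parents. As usual, an edge permits a dependence without requiring it. The model is *compatible* with $P$ if $(A,X)$ has law $P$. We write $X(a)$ for the features obtained by setting $A$ to $a$.

Like Rosenblatt and Witter, we take $A$ to be exogenous, meaning that its only parent is its private latent. In every compatible model we then have

$$X(a)\sim P_a:=P(X\in\cdot\mid A=a).\tag{1}$$

A *predictor* is a measurable function $h(a,x)$. We put $\hat Y=h(A,X)$ and $\hat Y_a=h(a,X(a))$. A *decision rule* is a predictor with finitely or countably many values.

### Fairness Definitions

**Definition 1 (Demographic Parity).** A predictor satisfies demographic parity under $P$ if $\hat Y$ is independent of $A$.

**Definition 2 (Counterfactual Fairness; Kusner et al. 2017).** A predictor is counterfactually fair, or simply *fair*, in a model if $\hat Y_a=\hat Y_{a'}$ almost surely for all $a,a'$.

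The original definition equates the laws of $\hat Y_a$ and $\hat Y_{a'}$ given $X=x$ and $A=a$. The first of these laws is the point mass at $h(a,x)$, so the two formulations agree.

**Definition 3 (Possible Fairness).** A predictor is *possibly fair* for $(G,P)$ if it is fair in some $G$-model compatible with $P$.

Thus the diagram and the distribution refute fairness exactly when the predictor is not possibly fair. By (1), possible fairness implies parity.

This implication needs exogeneity. Suppose $A$ has a feature $w$ as a parent, or shares a latent with $w$. Then some model makes $A$ equal to a fair bit of $X_w$ that interventions on $A$ leave unchanged. Predicting that bit is fair and violates parity. Our restriction to exogenous $A$ therefore omits no diagram in which the two notions agree.

### Our Contributions

Our main question is the following.

> *For which diagrams is every decision rule with demographic parity possibly fair?*

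Theorem 5 answers it with three criteria, (C1)–(C3), that can be checked by graph search. For discrete features, they say that $A$ and a single latent are parents of all features. For continuous features, they admit much sparser diagrams. An example is a chain of any length in which $A$ points only to the first feature and each latent touches at most two neighbors. When the criteria fail, the fraction of people treated fairly can be forced arbitrarily close to zero.

An auditor has only a sample, which raises a second question.

> *For which diagrams can a statistical test detect unfairness that parity misses?*

Theorem 14 answers this too. Every diagram falls into one of three classes. In the examples below, all features are continuous and each $\leftrightarrow$ is a separate latent.

| Class | Example | Can the exact law refute a rule with parity? | Can a finite sample? |
|---|---|---|---|
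| All criteria hold | $A\to X_1\to X_2\to X_3$ with $X_1\leftrightarrow X_2\leftrightarrow X_3$ | No | No |
| Only (C3) fails | $A\to X_1\to X_2$ | Yes | No |
| (C1) or (C2) fails | $X_1\leftarrow A\to X_2$ | Yes | Yes |

For the middle class we prove a sharp quantitative bound. If mechanisms read their inputs to $L$ binary digits and the density is bounded, an audit needs at least order $2^{L/2}$ observations to improve on a test of parity.

**Outline.**

- Section 2 states the criteria and constructs a fair model when they hold.
- Section 3 shows that the equivalence fails when they do not.
- Section 4 treats finite samples, accuracy, and order preservation.

### Related Work

That fairness implies parity for exogenous $A$ was also shown by Fawkes, Evans, and Sejdinovic (2022). Anthis and Veitch (2023) connect counterfactual fairness to group metrics under faithfulness. We do not assume faithfulness, since a rule designed for parity typically cancels causal paths on purpose. Generali Lince et al. (2026) reduce counterfactual fairness to conditional parity in a particular model with resampled noise. Nilforoshan et al. (2022) study its consequences in a fixed model.

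For a given diagram and discrete data, counterfactual quantities can be bounded (Wu, Zhang, and Wu 2019; Zhang, Tian, and Bareinboim 2022). Bhadane et al. (2025) derive fairness tests for an admissions diagram. Counterfactuals have also been treated as couplings (Plečko and Meinshausen 2020; De Lara et al. 2024), and Cheridito and Eckstein (2023) study couplings that respect a graph. We know of no earlier characterization of the diagrams in which possible fairness and parity coincide.

Our proofs build on several existing ideas.

- Gunsilius (2021) proved Pearl's conjecture that the instrumental variable diagram is untestable with a continuous treatment. His treatment variable carries the value of the instrument.
- Shah and Peters (2020) hide information in low-order digits to show that conditional independence is hard to test.
- Evans (2021) uses modular sums with latent variables to create dependence between distant nodes. This is the one-time pad of Shannon (1949).
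- Renou et al. (2019) apply Finner's inequality to networks of independent sources.
- Dawid, Humphreys, and Musio (2024) use unconfounded mediators to tighten bounds on individual effects, as does one of our obstructions.

Our construction has to reproduce the whole observed law exactly, for an arbitrary density, while controlling the joint law of the decisions across all groups.

## 2 When Demographic Parity Is Counterfactual Fairness

Call a feature an *entry feature* if none of its parents is a continuous feature. The first feature in a topological order is one. A *relay path* is a directed path of features, with at least one edge, on which every node except possibly the last is continuous.

**Criteria 4.**

- **(C1)** $A$ is a parent of every entry feature.
- **(C2)** Some latent is a parent of all entry features.
- **(C3)** Every non-entry feature $v$ shares a latent parent with a feature that has a relay path to $v$.

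An *instance* for $G$ consists of finite ranges for $A$ and the discrete features, a law $P$ that has a density and a compatible $G$-model, and a decision rule $h$.

**Theorem 5.** *For every diagram $G$, the following are equivalent.*

1. *$G$ satisfies Criteria 4.*
2. *In every instance, $h$ is possibly fair if and only if it satisfies demographic parity.*
3. *There is $\delta>0$ such that every instance with demographic parity has a compatible model with $\Pr(\text{all }\hat Y_a\text{ are equal})\ge\delta$.*

*If all features are continuous, or if no latent has two children, the equivalence also holds with instances restricted to two groups.*

Theorem 8 below proves that (1) implies (2), and (2) trivially implies (3). Theorem 11 proves that (3) implies (1), including the statement about two groups.

We begin with the simplest case, which covers the law school diagram of Kusner et al. It turns the construction of Rosenblatt and Witter into a model that agrees with every experiment.

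**Proposition 6.** *Suppose $A$ and one latent are parents of all features. Let a real-valued predictor satisfy demographic parity in a $G$-model. Then it is fair in another $G$-model with the same observational and interventional laws.*

*Proof.* Let $U$ collect the latent parents of the features, and write $\hat Y_a=H_a(U)$. By parity, these variables have a common law. Draw $y$ from it. For each $a$, draw $U^a$ from the law of $U$ given $H_a(U)=y$. Store $(U^a)_a$ in the common latent, and let each feature apply its original equation to $U^A$. Each $U^a$ has the law of $U$, so no observational or interventional law changes. In the new model, $\hat Y_a=y$ for all $a$. ∎

In a sparse diagram, most features see neither $A$ nor the common latent. They must learn both from their parents, without any change to the observed law. The next lemma finds room for these messages in any density. It is related in spirit to the theorem that planar sets of positive measure contain products of perfect sets (Eggleston 1954).

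**Lemma 7 (Spare Digits).** *Let $\mu_1,\mu_2,\dots$ be laws of $X$ with densities. There are positions $j_1<j_2<\cdots$ with the following property. For each $l$ there is a random pair $(m,\bar X)$, with $m$ a positive integer, such that overwriting the binary digits $j_m,j_{m+1},\dots$ of every continuous coordinate of $\bar X$ by fresh fair bits produces the law $\mu_l$.*

*Proof.* Identify $[0,1)$ with fair coin sequences, up to a null set. Let $c$ be the number of continuous features, and let $g_l$ be a finite-valued density of $\mu_l$. A *flip at $j$* changes digit $j$ in some subset of the continuous coordinates. There are $2^c$ flips at $j$. All flips commute and preserve the reference measure.

Functions of finitely many digits are dense in $L^1$, and they are unchanged by flips at large positions. So we can choose $j_1<j_2<\cdots$ such that

$$\|g_l\circ\sigma-g_l\|_1\le 2^{-(c+1)i}\quad\text{for all }l\le i\text{ and all flips }\sigma\text{ at }j_i.$$

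Fix $g=g_l$. Let $\Gamma_{m,i}$ be the group generated by the flips at $j_m,\dots,j_i$, and put

$$g^{m,i}=\min_{\tau\in\Gamma_{m,i}}g\circ\tau,\qquad g^{m,m-1}=g,\qquad g^m=\inf_i g^{m,i}.$$

With $\sigma$ ranging over the flips at $j_i$, we have

$$0\le g^{m,i-1}-g^{m,i}\le\sum_{\tau\in\Gamma_{m,i-1}}\sum_\sigma|g\circ\sigma\circ\tau-g\circ\tau|.$$

The sum has at most $2^{ci}$ terms, so its integral is at most $2^{-i}$ when $i\ge l$. Hence $\|g-g^m\|_1\le2^{1-m}$ for $m\ge l$. Also, $g^m$ is nondecreasing in $m$. Setting $g^0=0$ gives a decomposition into nonnegative terms,

$$g=\sum_{m\ge1}(g^m-g^{m-1})\quad\text{almost everywhere.}$$

The $m$th term is invariant under every flip at $j_m,j_{m+1},\dots$. Apply Kolmogorov's zero–one law with all other coordinates fixed. It shows that this term agrees almost everywhere with a function that does not depend on those digits.

Give $(m,\bar X)$ the joint density $g^m-g^{m-1}$. Given $m$, the digits in question are already fair and independent of the remaining coordinates. Overwriting them therefore preserves the law of $\bar X$, which is $\mu_l$. ∎

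We now show that a diagram satisfying the criteria places no restriction on the joint law of the counterfactual decisions beyond its marginals.

**Theorem 8.** *Let $G$ satisfy Criteria 4. Let $P$ be any law with a density, let $h$ be a decision rule, and let $\gamma$ be any coupling of the $k$ laws $P(\hat Y\in\cdot\mid A=a)$. Then some $G$-model compatible with $P$ has $(\hat Y_a)_a\sim\gamma$. In particular, demographic parity implies possible fairness.*

*Proof.* We first define target values $x(a)$ as functions of the latents. We then check their laws and show that structural equations on $G$ compute them.

**The plan.** Apply Lemma 7 to the countably many laws $P(X\in\cdot\mid A=a,\hat Y=y)$ whose conditioning event has positive probability. Draw $(y_a)_a$ from $\gamma$. For each $a$, draw the pair $(m_a,\bar x_a)$ that the lemma provides for $(a,y_a)$. Set

$$T=(y_a,m_a,\bar x_a)_a.$$

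Store $T$ in the latent $U_*$ given by (C2).

**Encoding.** A value $s$ in a standard Borel space can be represented measurably by a bit sequence. Let $\operatorname{Enc}(s)$ list each bit of that sequence infinitely often, on a fixed schedule. Taking the limit superior along the copies of each bit recovers $s$ from any sequence that differs from $\operatorname{Enc}(s)$ in finitely many places. A *pad* is an infinite sequence of independent fair bits, and $\oplus$ denotes bitwise addition modulo 2.

**Pads.** List the non-entry features in topological order as $v_1,\dots,v_R$. By (C3), choose for each $t$ a relay path $\pi_t$ to $v_t$ whose first node shares a latent with $v_t$. Store a pad $K_t$ in that latent. For each edge $e$ of $\pi_t$ other than the last, store a pad $S_{t,e}$ in $U_*$. All pads are independent of each other and of $T$, so the latents are independent.

For a group $a$, define the messages

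$$M_t=\big(a,\ T,\ (S_{s,e})_{s>t}\big),\qquad t=0,\dots,R.$$

Each message determines all the later ones.

**Transmissions.** For each $t$ and each edge $e$ of $\pi_t$, the tail of $e$ sends the sequence

$$\begin{cases}\operatorname{Enc}(K_t)\oplus S_{t,e}&\text{if }e\text{ is not the last edge of }\pi_t,\\ \operatorname{Enc}(M_t)\oplus K_t&\text{if }e\text{ is the last edge of }\pi_t.\end{cases}$$

Every sender is continuous, since $\pi_t$ is a relay path. Each continuous feature $w$ interleaves its finitely many transmissions, in a fixed pattern, into one sequence $b_w$. If $w$ sends nothing, $b_w$ is a pad from its private latent.

Define $x(a)$ from $\bar x_a$ as follows. For each continuous $w$ and each $i\ge m_a$, replace digit $j_i$ of coordinate $w$ by the $i$th bit of $b_w$.

**The targets have the right laws.** Fix $a$. Order the transmissions by decreasing $t$, and within each $t$ put the last edge first. The plaintext of each transmission is then a function of $T$ and the pads of earlier transmissions. Indeed, $M_t$ involves only pads $S_{s,e}$ with $s>t$, and $K_t$ appears as a plaintext only after serving as a pad.

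The pad of each transmission is independent of $T$ and of all earlier pads. So each transmission is a fair sequence given $T$ and all earlier transmissions. It follows that the sequences $b_w$ are fair, mutually independent, and independent of $T$. By Lemma 7, the law of $x(a)$ given $y_a$ is $P(X\in\cdot\mid A=a,\hat Y=y_a)$. Therefore

$$x(a)\sim P_a\qquad\text{and}\qquad h(a,x(a))=y_a\ \text{ almost surely.}\tag{2}$$

In particular, the digit sequences of $x(a)$ are almost surely not eventually constant, so they can be read back from the real values.

**The diagram computes the targets.** Say that a feature *knows* a quantity if the quantity is almost surely a measurable function of the feature's latent parents, the target values of its feature parents, and $a$ if $A$ is a parent. The same function must work for all $a$. The head of an edge knows each transmission on that edge up to finitely many bits. If it also knows the pad, then it knows the plaintext.

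By (C1) and (C2), every entry feature knows $M_0$. We show by induction on $t$ that every node of $\pi_t$ knows $K_t$ and $M_t$.

Each node of $\pi_t$ before $v_t$ is an entry feature or some $v_s$ with $s<t$. So it knows $M_{t-1}$, and hence it knows $M_t$ and all the pads $S_{t,e}$. The first node reads $K_t$ from its latent. Each following node before $v_t$ decodes $K_t$ from its predecessor. Finally, $v_t$ reads $K_t$ from its own latent parent and decodes $M_t$ from the last edge. This completes the induction.

Every feature thus knows $a$, $T$, and everything it must send. So it knows its own coordinate of $x(a)$. Take these functions as the structural equations, and give $A$ its law under $P$. Induction along a topological order gives $X(a)=x(a)$ almost surely. By (2), the model is compatible with $P$ and has $(\hat Y_a)_a\sim\gamma$.

Under demographic parity we may take $\gamma$ to be supported on the diagonal, which makes $h$ fair. ∎

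The theorem does not assume that $P$ has a compatible model. It shows that these diagrams can generate every law with a density. For $A\to X_1\to X_2$ with $X_1\leftrightarrow X_2$, that consequence is a case of the theorem of Gunsilius (2021).

**Corollary 9.** *Let $G$ satisfy Criteria 4 and let $P$ have a density.*

1. *For any decision rule, the minimum over compatible models of the probability that the $\hat Y_a$ are not all equal is*
$$1-\sum_y\min_aP(\hat Y=y\mid A=a).$$
2. *For any real-valued predictor with demographic parity and any $\varepsilon>0$, some compatible model has $|\hat Y_a-\hat Y_{a'}|<\varepsilon$ almost surely for all $a,a'$.*
3. *Every decision rule that is not almost surely constant is unfair in some compatible model.*

*Proof.* By (1), all the $\hat Y_a$ equal $y$ with probability at most $\min_aP(\hat Y=y\mid A=a)$. The maximal coupling attains these bounds simultaneously, which gives the first claim. For the second, apply Theorem 8 to $\lfloor h/\varepsilon\rfloor$. For the third, take the product coupling. ∎

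For two groups and binary decisions, the first quantity is the gap in approval rates. The third claim supports Silva's warning: even in these diagrams, the data cannot *certify* fairness.

The second claim gives $(\varepsilon,0)$-approximate counterfactual fairness in the sense of Russell et al. (2017). The tolerance cannot be removed in general. In the two-feature diagram above, let $P$ be uniform and let $\iota:[0,1]^2\to\mathbb R$ be a measurable injection. Put $h(0,x)=\iota(x_1,x_2)$ and $h(1,x)=\iota(x_1,1-x_2)$. Exact fairness forces $X_1(0)=X_1(1)$, and hence $X_2(0)=X_2(1)$. It also forces $X_2(0)=1-X_2(1)$, which contradicts uniformity.

Theorem 8 also handles baseline covariates that confound $A$, another case raised by Silva.

**Corollary 10.** *Extend a diagram satisfying Criteria 4 by discrete covariates $B$ that are parents of all entry features and are not descendants of $A$. They may cause $A$ or share latents with $A$, but they share no latents with the features. Let $P$ have a density, a compatible model, and $P(a,b)>0$ for all $a,b$. Then a decision rule $h(A,B,X)$ is possibly fair if and only if $\hat Y$ is independent of $A$ given $B$.*

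*Proof.* The variables $X(a,b)$ are independent of $(A,B)$. So fairness means that, for each $b$, the variable $h(a,b,X(a,b))$ does not depend on $a$. This implies conditional parity.

Conversely, keep the equations for $(A,B)$ from a compatible model. Apply Theorem 8 with $(A,B)$ in place of $A$, using a coupling in which $y_{a,b}$ does not depend on $a$. Only entry features read $(A,B)$ directly in that construction, so it respects the extended diagram. ∎

## 3 When Demographic Parity Is Not Counterfactual Fairness

Each of the three criteria has its own obstruction. For (C2) we use a special case of Finner's (1992) inequality. Let $r\ge2$, and let each event $E_i$ be determined by a set $\Lambda_i$ of the independent latents. If no latent belongs to all of $\Lambda_1,\dots,\Lambda_r$, then

$$\Pr(E_1\cap\dots\cap E_r)^{r-1}\le\prod_{i=1}^r\Pr(E_i).\tag{3}$$

**Theorem 11.** *Suppose $G$ violates Criteria 4, and let $p$ be any prime.*

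1. *There is an instance with $k\le\max(2,|V|)$ equally likely groups and a finite-valued rule with demographic parity such that every compatible model has*
$$\Pr(\text{all }\hat Y_a\text{ are equal})\le p^{-1/|V|}.$$
*If no latent has two children, we may take $k=2$.*
2. *If all features are continuous, then for every $2\le k\le p$ there is such an instance with $k$ groups in which every compatible model has $\Pr(\hat Y_a=\hat Y_{a'})\le p^{-1/|V|}$ for all $a\ne a'$.*

*Proof.* Give every discrete feature the range $\mathbb F_p$. The *symbol* $z_v\in\mathbb F_p$ of a feature is $x_v$ if it is discrete and $\lfloor px_v\rfloor$ if it is continuous. Write $Z_v(a)$ for the symbol of $X_v(a)$.

In each construction, every group has one *active* feature. The other discrete features are *silent* in that group. Within a group the features are independent, the silent ones equal $0$, and the rest are uniform. This law has a density. Private latents generate it, provided that any feature active in only some groups is a child of $A$. By (1), in every compatible model the features silent in group $a$ vanish almost surely in $X(a)$.

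**Case 1: (C1) fails.** Let $v$ be an entry feature that is not a child of $A$. Take any $k\ge2$ elements of $\mathbb F_p$ as the groups, make $v$ active in all of them, and set

$$h(a,x)=z_v+a.$$

This is uniform in each group. All feature parents of $v$ are silent, so $X_v(a)$ does not depend on $a$. Hence $\hat Y_a\ne\hat Y_{a'}$ almost surely whenever $a\ne a'$.

**Case 2: (C3) fails at $v$.** Choose the groups as in Case 1 and make $v$ active in all of them. Let $u$ be a continuous feature parent of $v$, and set

$$h(a,x)=(z_v,\ z_u+az_v).$$

This is uniform on $\mathbb F_p^2$ in each group.

Let $W$ be the set of features with a relay path to $v$, and let $U_W$ collect their latent parents. Every feature parent of a node in $W\cup\{v\}$ either lies in $W$ or is silent. So every $X_W(a)$ is a function of $U_W$, and $X_v(a)$ is a function of $X_W(a)$ and $U_{\Lambda(v)}$.

Since (C3) fails, $U_{\Lambda(v)}$ is independent of $U_W$. The law of $X_v(a)$ given $U_W$ therefore equals its law given $X_W(a)$, which is uniform by (1). Thus $Z_v(a)$ is uniform and independent of $U_W$.

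If $\hat Y_a=\hat Y_{a'}$ with $a\ne a'$, then

$$Z_v(a)=\frac{Z_u(a')-Z_u(a)}{a-a'}.$$

The right side is a function of $U_W$, so this equation holds with probability $1/p$.

**Case 3: (C1) holds and (C2) fails.** Choose entry features $v_1,\dots,v_r$ with no common latent parent. Then $r\ge2$, and we may take $r=2$ if no latent has two children. Use the groups $1,\dots,r$, make $v_a$ active in group $a$, and set

$$h(a,x)=z_{v_a}.$$

The feature parents of $v_a$ are silent in group $a$. So $\hat Y_a$ is uniform and is determined by $U_{\Lambda(v_a)}$. Summing (3) over the $p$ possible common values gives

$$\Pr(\hat Y_1=\dots=\hat Y_r)\le p\cdot p^{-r/(r-1)}=p^{-1/(r-1)}.$$

This proves the first claim.

**Case 3 with continuous features.** Cases 1 and 2 already give the pairwise bound in the second claim, so only this case remains. Let all features be independent and uniform, and take any $k$ elements of $\mathbb F_p$ as the groups. Set

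$$h(a,x)=\big(z_{v_i}+a(z_{v_1}-z_{v_2})\big)_{i\le r}.$$

This linear map preserves the difference of the first two coordinates. It is therefore invertible, and parity holds.

Fix $a\neq a'$ and put

$$D=Z_{v_1}(a)-Z_{v_2}(a),\qquad D_i=\frac{Z_{v_i}(a')-Z_{v_i}(a)}{a-a'}.$$

If $\hat Y_a=\hat Y_{a'}$, then $D=D_1=\dots=D_r$. The variable $D$ is uniform. Entry features now have no feature parents, so $D_i$ is determined by $U_{\Lambda(v_i)}$.

Let $t_b=\Pr(D=D_1=\dots=D_r=b)$. Then $t_b\le1/p$, and (3) gives $t_b^{r-1}\le\prod_i\Pr(D_i=b)$. Multiplying these bounds and using the inequality of arithmetic and geometric means, we get

$$t_b\le p^{-1/r}\cdot\frac1r\sum_i\Pr(D_i=b).$$

Summing over $b$ gives $\Pr(\hat Y_a=\hat Y_{a'})\le p^{-1/r}$. ∎

Letting $p$ grow completes the proof of Theorem 5. As one consequence, a diagram without latent confounding has the equivalence only when it has a single feature and that feature is a child of $A$.

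## 4 Audits and Algorithms for Counterfactual Fairness

### Audits from Samples

**Definition 12 (Audit).** An audit of $h$ is a measurable function $\psi$ of $n$ independent observations of $(A,X)$. Its value in $[0,1]$ is the probability of declaring $h$ unfair. Its *size* is the supremum of $\mathbb E\psi$ over $G$-models in which $h$ is fair. Its *power* at $P$ is $\mathbb E_P\psi$.

A *cell* is a half-open dyadic interval of length $2^{-L}$. An *$L$-digit model* is one whose equations depend on continuous feature parents only through their cells. The following bound applies even to an auditor who assumes that the true model is of this kind.

**Theorem 13.** *Let $G$ satisfy (C1) and (C2) and have $c\ge1$ continuous features. Let $h$ take at most $d$ values and satisfy demographic parity under $P$. Suppose each continuous feature gives each cell probability at most $1/q$ within each group. If $\mathbb E\psi\le\alpha$ in every $L$-digit $G$-model in which $h$ is fair, then*

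$$\mathbb E_P\psi\le\alpha+\frac{ck^2(6n^2+dn)}{q}.$$

*Proof.* Put $\beta=ck^2/q$. Draw $y$ from the law of $\hat Y$. Then, independently for each $a$, draw $x(a)$ from $P(X\in\cdot\mid A=a,\hat Y=y)$. Let $\mu$ be the law of the *profile* $\omega=(x(a))_a$.

Two profiles *clash* if $x_w(a)$ and $x'_w(a')$ share a cell for some continuous $w$ and some $a,a'$. Let $N(\omega)$ be the set of profiles that clash with $\omega$. Then $\mu(N(\omega))\le\beta$.

A profile is *ambiguous* if its own values $x_w(a)$ and $x_w(a')$ share a cell for some continuous $w$ and some $a\ne a'$. For fixed $w,a,a'$, this has probability

$$\sum_y\sum_{\text{cells }I}P_a(X_w\in I,\hat Y=y)\,P_{a'}(X_w\in I\mid\hat Y=y)\le d/q.$$

So ambiguous profiles have total probability at most $d\beta/2$.

**Fair models.** Let $\mathcal F$ be a nonempty finite set of unambiguous profiles, no two of which clash. Let the latent in (C2) choose a uniform member of $\mathcal F$, and give $A$ its law under $P$. Entry features see the profile and $A$. Every other feature recovers both from the cell of a continuous parent. Each feature outputs its coordinate of $x(A)$. This is an $L$-digit model in which $h$ is fair.

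Let $\Psi(\omega_1,\dots,\omega_n)$ be the mean of $\psi$ when the observations come from these profiles with independent group labels. Then $\int\Psi\,d\mu^n=\mathbb E_P\psi$, while the average of $\Psi$ over $\mathcal F^n$ is at most $\alpha$.

**A random set of profiles.** We use the hard-core thinning of Matérn (1960), adjusted so that all points survive with the same probability. Let $\theta$ be the restriction of $\mu/\beta$ to unambiguous profiles, so that $\theta(N(\omega))\le1$. Draw a Poisson process with intensity $\theta$. Keep a point $\omega$ if no other point clashes with it and an independent coin with bias $e^{\theta(N(\omega))-1}$ lands heads. Let $\mathcal F$ be the set of kept points.

Call $(\omega_1,\dots,\omega_n)$ *good* if its members are unambiguous and no two clash. Add a good tuple to the process, and put $N=\bigcup_iN(\omega_i)$. All the added points are kept with probability

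$$e^{-\theta(N)}\prod_ie^{\theta(N(\omega_i))-1}\ge e^{-n}.$$

Given this event, the other points form a Poisson process on $N^c$. The expected number of them that are kept is

$$e^{-1}\int_{N^c}e^{\theta(N(\omega)\cap N)}\,\theta(d\omega)\le e^{-1}\Big(\frac1\beta+2\int_N\theta(N(\omega'))\,\theta(d\omega')\Big)\le e^{-1}\Big(\frac1\beta+2n\Big).$$

Here we used $e^t\le1+2t$ on $[0,1]$ and the symmetry of clashing. Counting the $n$ added points, the conditional mean of $|\mathcal F|$ is at most $(1+5n\beta)/(e\beta)$. By Jensen's inequality, the conditional mean of $|\mathcal F|^{-n}$ is at least $(e\beta)^n(1+5n\beta)^{-n}$.

The multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4) evaluates an expected sum over $n$-tuples of distinct Poisson points. The result is the $\theta^n$-integral of the expected summand with the tuple added to the process. Counting an empty sum as zero, we obtain

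$$\alpha\ge\mathbb E\sum_{\substack{\omega_1,\dots,\omega_n\in\mathcal F\\ \text{distinct}}}\frac{\Psi(\omega_1,\dots,\omega_n)}{|\mathcal F|^n}\ge(1+5n\beta)^{-n}\int_{\text{good}}\Psi\,d\mu^n.$$

The prefactor is at least $1-5n^2\beta$. Tuples that are not good have $\mu^n$-measure at most $(n^2+dn)\beta/2$. Since $0\le\Psi\le1$, the bound follows. ∎

For a bounded density, $q$ is of order $2^L$. Power noticeably above $\alpha$ then requires $n=\Omega(2^{L/2})$.

This order is attained on $A\to X_1\to X_2$. Let $P$ be uniform with two groups. Let $h$ be the first digit of $x_1$ in group 0 and the first digit of $x_2$ in group 1. In a fair $L$-digit model, condition on the cell of $X_1(1)$. Then $\hat Y_0$ and $\hat Y_1$ are independent and equal, so they are constant. The audit that rejects when two members of group 1 share an $X_1$-cell and receive different decisions therefore never rejects such a model. With $n\sim t2^{L/2}$, the usual birthday calculation shows that its power at $P$ tends to $1-e^{-t^2/16}$.

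**Theorem 14.** *If $G$ satisfies (C1) and (C2), no audit has power above its size at any instance whose rule is finite-valued and satisfies demographic parity. Otherwise, some such instance admits audits whose size tends to $0$ and whose power tends to $1$, both exponentially in $n$.*

*Proof.* Suppose (C1) and (C2) hold. If no feature is continuous, (C3) is vacuous and Theorem 8 applies. Otherwise let $L\to\infty$ in Theorem 13. Since $P$ has a density, we may take $q\to\infty$.

For the converse, use the instance from Case 1 of Theorem 11 with groups $0$ and $1$, or the instance from Case 3. Consider any $G$-model in which $h$ is fair, with observed law $Q$. Let $\rho_a$ be the $Q_a$-probability that some feature designated silent in group $a$ is nonzero.

In Case 1, we have $\hat Y_0\ne\hat Y_1$ whenever the silent features vanish in both $X(0)$ and $X(1)$. Hence

$$1\le\rho_0+\rho_1.\tag{4}$$

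In Case 3, let $\tilde Y_a$ be the symbol produced by the equation of $v_a$ when $A=a$ and its feature parents are $0$. It is determined by $U_{\Lambda(v_a)}$, and it differs from $\hat Y_a$ with probability at most $\rho_a$. Applying (3) to the $\tilde Y_a$ gives

$$1\le\sum_a\rho_a+\sum_y\prod_a\big(Q_a(\hat Y=y)+\rho_a\big)^{1/(r-1)}.\tag{5}$$

Each of (4) and (5) is a closed condition on finitely many within-group probabilities, and the corresponding $P$ violates it. So there is $\eta>0$ such that every fair model differs from $P$ by more than $2\eta$ in one of these probabilities.

Reject if every group has at least $n/(2k)$ observations and all these empirical frequencies are within $\eta$ of their values under $P$. Hoeffding's inequality, applied to the group sizes and then within groups, bounds both errors exponentially. ∎

### Accuracy and Individual Predictions

Rosenblatt and Witter ask for fair algorithms that are accurate and preserve the order of individuals within each group. Criteria 4 determine when the best algorithm for parity meets this goal.

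Let $Y$ be a square-integrable label and put $s(a,x)=\mathbb E[Y\mid A=a,X=x]$. Assume that $s(a,X)$ has a density within each group, with distribution function $F_a$. Chzhen et al. (2020) and Le Gouic, Loubes, and Rigollet (2020) prove that

$$h^*(a,x)=\sum_{a'}P(A=a')\,F_{a'}^{-1}\big(F_a(s(a,x))\big)$$

satisfies demographic parity and minimizes squared error among all predictors that do.

**Corollary 15.**

1. *Let $G$ satisfy Criteria 4, let $P$ have a density, and let $\varepsilon>0$. The rule $\varepsilon\lfloor h^*/\varepsilon\rfloor$ is possibly fair and never reverses the order given by $s$ within a group. Its root mean squared error exceeds that of any possibly fair predictor by at most $\varepsilon$.*
2. *Let $G$ violate Criteria 4 and let $\delta>0$. There is a classification task in which a rule with demographic parity makes no errors, while every possibly fair predictor has error at least $(1-\delta)/\max(2,|V|)$. If all features are continuous, this bound can be raised to $1-\delta$.*

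*Proof.* Rounding preserves parity and weak order, and it changes predictions by less than $\varepsilon$. Theorem 8 makes the rounded rule possibly fair. Every possibly fair predictor satisfies parity, so none has smaller error than $h^*$. This proves the first claim.

For the second, take an instance from Theorem 11 and use the label $Y=h(A,X)$. Let another predictor be fair in a compatible model, with common counterfactual value $Y'$. Let $J$ count the groups $a$ with $\hat Y_a=Y'$. By (1), the accuracy of this predictor is $\mathbb E J/k$. We have $J\le k-1$ unless all the $\hat Y_a$ are equal, so its error is at least $(1-p^{-1/|V|})/k$.

With continuous features, take $k=p$ in the second part of Theorem 11. Then

$$\Big(\frac{\mathbb EJ}{k}\Big)^2\le\frac1{k^2}\sum_{a,a'}\Pr(\hat Y_a=\hat Y_{a'})\le\frac1p+p^{-1/|V|}.$$

Choosing $p$ large gives both bounds. ∎

## 5 Conclusion

Criteria 4 describe exactly the diagrams in which demographic parity is the whole observable content of counterfactual fairness. In those diagrams, an argument that a decision rule with parity is unfair must rest on something beyond the diagram and the observed distribution. In every other diagram, parity can coexist with provable unfairness to nearly everyone. The first two criteria decide whether a finite sample can show this.

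Three questions remain open. First, the equations built in Theorem 8 are highly irregular, and smoothness or monotonicity assumptions would require a different classification. Second, outside Proposition 6 we do not determine what experiments on the features can add. Third, our obstruction to (C2) may use more than two groups when discrete features and latent confounding occur together. We do not know whether two groups always suffice there.
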